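# When MAP Estimation of Dynamic Systems Is Mean Square Optimal up to a Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper compares maximum a posteriori probability (MAP) trajectory estimation with optimal nonlinear filtering and smoothing. The signal is a linear diffusion with nondegenerate Gaussian noise and known initial state. Each observation depends on one of finitely many linear functionals of the state through an arbitrary log-concave likelihood, which allows for hard quantizers. We prove that, for every data record, the mean squared error matrix of the MAP estimate is at most a constant times the optimal one. The constant depends on the signal model and the sensing directions, but not on the sampling time or the likelihoods. It is also independent of the horizon if the drift matrix is stable or a multiple of the identity. For small sampling times, the same holds if the drift is detectable from a fixed Gaussian part of the likelihood. Under these conditions the MAP objective also determines the posterior standard deviations up to constants. For scalar signals the best constants are 9 for filtering and 16 for smoothing. Two planar examples with one-bit sensors show that the dependence on the sensing directions cannot be removed and that some condition on the drift is needed.**

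***Index Terms*—MAP estimation, nonlinear filtering, log-concavity, quantized observations, sensor networks.**

## I. Introduction

We study how much accuracy is lost when a time-varying signal is estimated by its most probable trajectory. The estimator with minimum mean squared error (MSE) is the conditional mean, whose computation generally requires propagating a whole probability density. With log-concave likelihoods, the maximum a posteriori probability (MAP) trajectory solves a convex program. Jakubiec and Ribeiro [1] use this fact to design D-MAP, a distributed algorithm intended to approach the centralized MAP estimate as the sampling time decreases. They then use centralized MAP as their MSE benchmark. For linear Gaussian models the benchmark is optimal. For quantized and other nonlinear observations it is not, and approaching it gives no guarantee relative to the optimal filter.

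The first justification for MAP trajectories is asymptotic. Mortensen's estimator [2] describes the small noise limit of the optimal filter [3], and Laplace approximations are accurate when smooth likelihoods are highly informative [4]. Later work addresses constraints and computation [5], [6], limits in the horizon and the sampling time [7], [8], and the decision theory of the MAP estimate [9]. Numerical comparisons with the conditional mean appear in [10]. To our knowledge, none of this work bounds the ratio of the two errors uniformly in the sampling time and the likelihoods.

A second approach uses only the shape of the posterior. For a unimodal density on the line, the MSE of the mode is at most 4 times the variance [11]. For a log-concave density in dimension $d$, the representation in [12] gives the factor $(d+1)^2$, which simplices attain. A trajectory of $t$ samples in $\mathbb R^J$ has $d=Jt$, so this bound diverges as the sampling time vanishes. Bounds based on the condition number of the log-posterior do not apply to hard quantizers.

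This paper replaces $(Jt+1)^2$ by a constant, for linear diffusions with nondegenerate noise observed along a fixed finite set of directions. The difficulty is that each sample can push the conditional mean away from the mode, and the number of samples per unit time is unbounded. We show that these displacements do not accumulate. The proof borrows Hargé's comparison inequality [13], a convex function of the kind introduced by Graf and Yafaev in many-body scattering [14], [15], and the truncation, exponential weighting and rescaling methods of elliptic regularity theory.

Section II introduces the model. Section III states the assumptions and the main comparison (Theorem 1), and shows that the MAP objective provides error bars of the correct order (Theorem 2). It also gives the sharp scalar constants (Theorem 3) and a consequence for networks. Theorem 1 is proved in Section III-A. Section IV presents two models in which the MAP estimate is arbitrarily worse than the conditional mean. Section V concludes.

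## II. Problem Formulation

Let the signal $s(\tau)\in\mathbb R^J$ satisfy

$$ds=As\,d\tau+Q^{1/2}dB,\tag{1}$$

where $B$ is a standard Brownian motion. Write $s^n=s(\tau_n)$ for the samples at times $\tau_n=nT_s$, $n=1,\dots,t$, and $\bar\tau=\tau_t$ for the horizon.

Sensors collect observations that are conditionally independent given the signal. Each observation at time $n$ depends on the signal through $h^Ts^n$, where $h$ belongs to a set $\mathcal H$ of *sensing directions*. Any number of sensors may share a direction. After grouping factors, the likelihood of the data record $\mathbf x$ is

$$\mathrm P(\mathbf x\mid s)=\prod_{n=1}^t\prod_{h\in\mathcal H}L_{n,h}(h^Ts^n).\tag{2}$$

The MAP trajectory $s_{\rm MAP}$ maximizes

$$f_{\rm MAP}(s)=\ln \mathrm P(s^1,\dots,s^t)+\sum_{n,h}\ln L_{n,h}(h^Ts^n).\tag{3}$$

We compare the matrices

$$M^n=\mathbb E\big[(s^n-s^n_{\rm MAP})(s^n-s^n_{\rm MAP})^T\mid\mathbf x\big],\qquad \Sigma^n=\operatorname{Cov}(s^n\mid\mathbf x).\tag{4}$$

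The second is the conditional MSE matrix of the optimal estimator, so $\Sigma^n\preceq M^n$. The case $n=t$ is filtering and the case $n<t$ is smoothing.

### A. Linear Gaussian Observations

An observation of $h^Ts^n$ in Gaussian noise of variance $r/T_s$ contributes curvature $T_s/r$ to $-\ln L_{n,h}$. To record such contributions, let $c_h\ge0$ be numbers such that $L_{n,h}(u)\exp(T_sc_hu^2/2)$ is log-concave for all $n$, and define

$$S=\sum_{h\in\mathcal H}c_h\,hh^T.\tag{5}$$

For log-concave likelihoods the choice $S=0$ is always available.

### B. Quantized Observations

Suppose that a sensor reports the quantization interval containing $h^Ts^n$ plus log-concave noise. Its likelihood is log-concave, being the convolution of an interval indicator with a log-concave density. This includes the binary model of [1]. Without noise, we take the likelihood to be the indicator of the closed interval. Polyhedral state constraints enter (2) in the same way.

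*Remark 1:* When $S=0$, an observation can be omitted by replacing its likelihood with 1. The model therefore covers delayed data and estimation windows, provided that the exact prior (1) is retained.

## III. Optimality Properties

We make the following assumptions.

**(A1)** The matrix $Q$ is positive definite and $s(0)$ is known.

**(A2)** The set $\mathcal H$ is a finite set of nonzero vectors spanning $\mathbb R^J$. Each $L_{n,h}:\mathbb R\to[0,\infty)$ is log-concave and upper semicontinuous, and (2) has positive expectation under the prior.

**(A3)** One of the following holds.

- (a) The pair $(A,S)$ is detectable. If $S\ne0$, then $T_s\le T_0$, where $T_0=T_0(A,Q,S)\in(0,1]$ is given in Appendix B.
- (b) $A=aI$ for some real $a$.
- (c) $A$ is arbitrary and $\bar\tau\le\tau_{\max}$.

The spanning condition in (A2) loses no generality, since directions with constant likelihood can be added. Case (a) includes every Hurwitz matrix, with $S=0$. Case (b) includes random walks and all scalar signals. The likelihoods need not be smooth, and their curvature has no upper bound. The MAP trajectory exists and is unique because (3) is strongly concave and upper semicontinuous.

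**Theorem 1:** Assume (A1)–(A3). There is a constant $C_*\ge1$, depending only on $A,Q,S,\mathcal H$ and, in case (c), on $\tau_{\max}$, such that

$$M^n\preceq C_*\,\Sigma^n,\qquad n=1,\dots,t.\tag{6}$$

*Proof:* See Section III-A. ∎

Inequality (6) holds for each data record, so it also holds after averaging over the data. It applies to every linear functional of the state, including those that are estimated much more accurately than others.

The next result shows that the MAP objective also reveals the accuracy of the estimate. The quantity $w$ below is obtained from two further convex programs.

**Theorem 2:** Assume (A1)–(A3). For $v\neq0$, let $\sigma^2=v^T\Sigma^nv$ and

$$w=\max\big\{|v^T(s^n-s^n_{\rm MAP})|:\ f_{\rm MAP}(s)\ge f_{\rm MAP}(s_{\rm MAP})-1\big\}.$$

Then $\sigma/(6C_*)\le w\le6\sqrt{C_*}\,\sigma$.

*Proof:* Put $Y=v^T(s^n-s^n_{\rm MAP})$. Let $\phi(u)$ be the smallest value of $f_{\rm MAP}(s_{\rm MAP})-f_{\rm MAP}(s)$ subject to $Y=u$. This function is convex and nonnegative, with $\phi(0)=0$.

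Tilt the posterior by $e^{\lambda Y}$. Let $\mu_\lambda$ and $\sigma_\lambda^2$ be the resulting mean and variance of $Y$, which are finite for every $\lambda$. The value $u_\lambda$ of $Y$ at the tilted mode minimizes $\phi(u)-\lambda u$. Since $\mathcal H$ spans, the tilt can be absorbed into the likelihoods without changing $S$. Theorem 1 gives

$$|\mu_\lambda-u_\lambda|\le\sqrt{C_*}\,\sigma_\lambda .$$

We have $d\mu_\lambda/d\lambda=\sigma_\lambda^2$. The third central moment of a real log-concave variable is at most twice the cube of its standard deviation in absolute value [16, Lemma 2]. Hence $1/\sigma_\lambda$ is 1-Lipschitz in $\lambda$.

For $\lambda=\pm1/(2\sigma)$, it follows that $\sigma_\lambda\le2\sigma$ and $|\mu_\lambda-\mu_0|\le\sigma$. Thus $|u_\lambda|\le(3\sqrt{C_*}+1)\sigma$. The inequality $\phi(u)\ge\lambda(u-u_\lambda)$ now gives $w\le(3\sqrt{C_*}+3)\sigma$, which proves the upper bound.

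Suppose that $w<\sigma/(6C_*)$. By symmetry, assume $\mu_0\ge0$. Convexity gives $\phi(u)\ge|u|/w$ for $|u|>w$, so $|u_\lambda|\le w$ for $|\lambda|<1/w$. The Lipschitz bound gives $\mu_{1/\sigma}\ge\sigma/2$. Therefore $g(\lambda)=\mu_\lambda-w$ satisfies

$$g(1/\sigma)\ge\sigma/3,\qquad g'\ge g^2/C_*\quad\text{on }[1/\sigma,1/w).$$

This forces $g$ to become infinite by $\lambda=(1+3C_*)/\sigma<1/w$, a contradiction. ∎

For scalar signals the best constant can be found exactly.

**Theorem 3:** Let $J=1$ and assume (A1) and (A2). Then $M^t\le9\,\Sigma^t$, and $M^n\le16\,\Sigma^n$ for all $n\le t$. As bounds valid for every data record, neither constant can be reduced.

*Proof:* See Appendix A. ∎

Compared with the general factor $(d+1)^2$, a scalar trajectory of any length behaves as if it had dimension two for filtering and three for smoothing.

Consider now a network with graph distance $d$ and one exchange between neighbors per sample. At time $t$, the estimate of sensor $k$ can depend on an observation taken by sensor $l$ at time $n$ only if $n\le t-d(k,l)$; see, e.g., [17].

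**Corollary 1:** Assume (A1)–(A3) with $S=0$, and suppose that each observation has a likelihood as in (A2). The MAP estimate computed from the observations that can reach sensor $k$ has MSE matrix at most $C_*$ times that of any algorithm at sensor $k$ using one exchange per sample. For scalar filtering the factor is 9.

*Proof:* Apply Theorem 1 or 3 as in Remark 1, and average over the data. No such algorithm improves on the conditional mean given these observations. ∎

### A. Proof of Theorem 1

The proof studies the difference $m(\tau)$ between the conditional mean and the MAP trajectory. We show that $m$ is Hölder continuous with exponent $1/2$, uniformly in the data. This allows us to translate posterior mass toward the mode at bounded cost, which forces the covariance to be large.

Throughout, $C,c>0$ denote constants with the dependence allowed for $C_*$. A linear change of coordinates lets us assume $Q=I$, and we normalize $|h|=1$ for $h\in\mathcal H$. In cases (b) and (c) we take all $c_h=0$.

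In case (b), $e^{-a\tau}s(\tau)$ is a time-changed Brownian motion, and multiplying each sample by a scalar preserves (2) and (6). We may therefore assume $A=0$, with unevenly spaced times $\tau_n$. Call this the *Brownian case*, and call (a) and (c) the *coercive case*.

For Lipschitz paths on $[0,\bar\tau]$ define

$$\mathcal E(z,\psi)=\int(\dot z-Az)^T(\dot\psi-A\psi)+T_s\sum_nz(\tau_n)^TS\psi(\tau_n),$$

$$\mathcal D(z,\psi)=\int\dot z^T\dot\psi,\qquad \|z\|_1^2=\int\big(|\dot z|^2+|z|^2\big).$$

In the Brownian case $\mathcal E=\mathcal D$. In the coercive case, Appendix B gives a constant $\kappa\in(0,1]$ such that

$$\mathcal E(z,z)\ge\kappa\|z\|_1^2\quad\text{when }z(0)=0.\tag{7}$$

Paths with $z(0)=0$ satisfy $\sup|z|\le\|z\|_1$ and, for $T_s\le1$, also $T_s\sum_n|z(\tau_n)|^2\le2\|z\|_1^2$. If $\psi(0)=0$, integrating the term $\dot z^TA\psi$ by parts gives

$$|(\mathcal E-\mathcal D)(z,\psi)|\le C\int|z|\big(|\dot\psi|+|\psi|\big)+C|z(\bar\tau)||\psi(\bar\tau)|+\|S\|T_s\sum_n|z(\tau_n)||\psi(\tau_n)|.\tag{8}$$

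If in addition $\psi$ is supported in an interval $I$ of length at most 1, then $\sup|\psi|\le\int|\dot\psi|\le\mathcal D(\psi,\psi)^{1/2}$. In this situation (8) yields

$$|(\mathcal E-\mathcal D)(z,\psi)|\le C\sup_I|z|\,\mathcal D(\psi,\psi)^{1/2},\qquad\mathcal E(\psi,\psi)\le C\mathcal D(\psi,\psi).\tag{9}$$

A *grid* is a finite set of times containing 0 and all $\tau_n$. Let $\bar z$ be the path of least energy $\mathcal E$ that agrees with $z$ on the grid. It is the mean of the Gaussian bridges of (1) between grid values. Moreover, $\mathcal E(\bar z,\psi)=\mathcal E(\bar z,\bar\psi)$ and $\mathcal E(\bar\psi,\bar\psi)\le\mathcal E(\psi,\psi)$.

Extend $s_{\rm MAP}$ to continuous time by this interpolation. From now on all probabilities are conditional on the data. Put

$$Z=s-s_{\rm MAP},\qquad m=\mathbb EZ,\qquad e=Z-m.$$

Then $Z(0)=0$, and $m=\bar m$ is Lipschitz. Since $M^n=\Sigma^n+m(\tau_n)m(\tau_n)^T$, it suffices to bound $m(\tau_n)^T(\Sigma^n)^{-1}m(\tau_n)$.

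**Lemma 1:** The values of $Z$ at the positive grid times have density proportional to

$$\exp\Big(-\tfrac12\mathcal E(\bar z,\bar z)-\sum_{n,h}V_{n,h}\big(h^Tz(\tau_n)\big)\Big),\tag{10}$$

where each $V_{n,h}:\mathbb R\to[0,\infty]$ is convex and $V_{n,h}(0)=0$.

*Proof:* The negative log-posterior is a quadratic with Hessian form $\mathcal E(\bar z,\bar z)$, plus the convex functions $-\ln L_{n,h}(u)-T_sc_hu^2/2$ evaluated at $h^Ts^n$. Its domain has nonempty interior by (A2). The subdifferential rules [18, Theorems 23.8 and 23.9] therefore give subgradients of these functions at the mode whose contributions cancel the gradient of the quadratic. Subtracting the corresponding supporting lines defines $V_{n,h}$. ∎

**Lemma 2:** For every time $\tau'$ and every $\ell>0$,

$$\mathbb E\sup_\tau\frac{|e(\tau)-e(\tau')|}{\ell+|\tau-\tau'|/\ell}\le C.\tag{11}$$

For $\psi(0)=0$, the variance of $\mathcal E(\bar Z,\psi)$ is at most $\mathcal E(\psi,\psi)$. In the coercive case, $\mathbb E|e(\tau)|^2\le J/\kappa$.

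*Proof:* Hargé's inequality [13] states that if a random vector $U$ has a log-concave density with respect to the law of a Gaussian vector $G$, then

$$\mathbb E\,g(U-\mathbb EU)\le\mathbb E\,g(G-\mathbb EG)\quad\text{for every convex }g.$$

Use first the Gaussian factor of (10). This gives the variance bound. It also gives the last claim, because $|z(\tau)|^2\le\mathcal E(z,z)/\kappa$.

Next, $\mathcal E\ge\kappa\mathcal D$ on paths starting at zero, with $\kappa=1$ in the Brownian case. Hence (10) is also log-concave with respect to the law of $\kappa^{-1/2}B$ on the grid. Apply the inequality to the supremum in (11) over a grid, and refine the grid. By Brownian scaling, the result is at most $2\kappa^{-1/2}\,\mathbb E\sup_{u\ge0}|B(u)|/(1+u)$, which is finite. ∎

Call a path $\psi$ *inward at* $z$ if, for all $n$ and $h$, the number $h^T(z-\psi)(\tau_n)$ lies between 0 and $h^Tz(\tau_n)$. Subtracting $\theta\psi$, with $0\le\theta\le1$, then increases none of the terms $V_{n,h}$. In what follows, events are read as sets of grid values.

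**Lemma 3:** Let $\psi$ be deterministic, with $\psi(0)=0$, and inward at every point of an event $\mathcal G$. Let $0<\theta\le1$. If $\mathcal E(\bar z,\psi)\ge b$ on $\mathcal G$, then

$$\mathrm P(\mathcal G-\theta\psi)\ge \mathrm P(\mathcal G)\exp\big(\theta b-\theta^2\mathcal E(\psi,\psi)/2\big).\tag{12}$$

If $\mathrm P(\mathcal G)\ge3/4$, then

$$\mathcal E(m,\psi)\le\theta\,\mathcal E(\psi,\psi)+3/\theta.\tag{13}$$

If $\psi$ vanishes on $[0,\tau_-]$, both statements also hold conditionally on $Z(\tau_-)$, with the conditional mean in place of $m$.

*Proof:* Inequality (12) follows by changing variables in (10). For (13), write $E=\mathcal E(\psi,\psi)$. By Lemma 2 and Chebyshev's inequality, $\mathcal E(\bar z,\psi)\ge\mathcal E(m,\psi)-2\sqrt E$ on a subset of $\mathcal G$ of probability at least $1/2$. Applying (12) to this subset gives

$$\theta\mathcal E(m,\psi)\le2\theta\sqrt E+\theta^2E/2+\ln2\le\theta^2E+3.$$

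For the conditional statement, add $\tau_-$ to the grid. By the Markov structure of (10), the later grid values have a density of the same form with the value at $\tau_-$ held fixed. The change of variables and Hargé's inequality apply to it unchanged. ∎

We next construct inward paths. A *flat* is an intersection of hyperplanes $h^\perp$ with $h\in\mathcal H$, the whole space included. Let $P_F$ be the orthogonal projection onto a flat $F$. Let $\omega\in(0,1]$ be the smallest nonzero value of $|P_Fh|$, and set $\beta=(\omega/4)^J/2$. The norm in the next lemma is a nonsmooth version of Yafaev's function [15].

**Lemma 4:** There is a norm $N$ with $|r|\le N(r)\le\sqrt2|r|$ and the following property. If $r\ne0$, $g\in\partial N(r)$, $h\in\mathcal H$ and $h^Tg\ne0$, then $h^Tr$ has the sign of $h^Tg$, and $|h^Tr|\ge\beta N(r)$.

*Proof:* Put $a_j=(\omega/4)^{J-j}$ and

$$N(r)=\max_F\big(1+a_{\operatorname{codim}F}^2\big)^{1/2}|P_Fr|.$$

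The bounds on $N$ are immediate. Let a flat $F$ of codimension $j$ attain the maximum, and write $\varrho=|P_Fr|$. Since $N(r)\ge|r|$, we have $|r-P_Fr|\le a_j\varrho$.

Suppose that $P_Fh\ne0$, and put $d=|h^TP_Fr|/|P_Fh|$. Comparison with the flat $F\cap h^\perp$ gives

$$(1+a_j^2)\varrho^2\ge(1+a_{j+1}^2)(\varrho^2-d^2).$$

Thus $d\ge a_{j+1}\varrho/2$ and $|h^TP_Fr|\ge2a_j\varrho$. It follows that $h^Tr$ has the sign of $h^TP_Fr$, and that $|h^Tr|\ge a_j\varrho\ge\beta N(r)$. The claim follows because every subgradient is a nonnegative combination of the vectors $P_Fr$ over maximizing flats. ∎

**Lemma 5:** Let $f$ be a Lipschitz path on an interval containing $\tau_*$. Let $\rho(\tau)=\rho_0+\lambda|\tau-\tau_*|$ with $\rho_0,\lambda>0$, and let $\epsilon>0$. There is a decomposition $f=y+r$ into Lipschitz paths such that:

1. $|y|\le|f|$ and $|r|\le\rho+\epsilon^2|y|$, and $y=0$ wherever $\sqrt2|f|\le\rho$.
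2. Wherever $h^Ty\ne0$, the number $h^Tr$ has the same sign and $|h^Tr|\ge\beta\rho$.
3. For $\alpha\ge0$ and $\eta(\tau)=e^{-\alpha|\tau-\tau_*|}$,
$$\mathcal D(r,\eta^2y)\ge-2\lambda|y(\tau_*)|-\epsilon^2\alpha^2\int\eta^2|y|^2.\tag{14}$$

*Proof:* At each time, let $(r,\zeta)$ be the Euclidean projection of $(f,\rho/\epsilon)$ onto the cone $\{(r,\zeta):N(r)\le\epsilon\zeta\}$. The optimality conditions express the residual as $(y,-\epsilon\chi)$, where

$$\chi\ge0,\qquad y\in\chi\,\partial N(r),\qquad N(r)\le\epsilon\zeta=\rho+\epsilon^2\chi,$$

with equality in the last inequality when $\chi>0$. All these paths are Lipschitz because projection is nonexpansive.

We have $y^Tr=\chi N(r)\ge\chi|r|$, and $r\ne0$ when $\chi>0$. Hence $\chi\le|y|\le|f|$. This gives property 1, and Lemma 4 gives property 2.

The normal cone mapping is monotone. In addition, a normal vector is orthogonal to the two-sided derivative of any curve that stays in the cone. Therefore, almost everywhere,

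$$\dot r^T\dot y\ge(\dot\rho+\epsilon^2\dot\chi)\dot\chi,\qquad \dot r^Ty=(\dot\rho+\epsilon^2\dot\chi)\chi.$$

Consequently $\mathcal D(r,\eta^2y)\ge\int(\dot\rho+\epsilon^2\dot\chi)(\eta^2\chi)'$. Since $\dot\rho=\pm\lambda$ and $\chi\ge0$, integration on each side of $\tau_*$ gives $\int\dot\rho\,(\eta^2\chi)'\ge-2\lambda\chi(\tau_*)$. Finally,

$$\dot\chi\,(\eta^2\chi)'=\big((\eta\chi)'\big)^2-\alpha^2\eta^2\chi^2.$$

Using $\chi\le|y|$ proves (14). ∎

By property 2, any pointwise multiple of $y$ with factor in $[0,1]$ is inward at every path $z$ satisfying $|z-f|\le\beta\rho$.

**Lemma 6:** In the coercive case, $\sup|m|\le C$.

*Proof:* Fix $\tau_*$. By Lemma 2 there is a constant $\lambda$ such that, with $\rho=\lambda(1+|\tau-\tau_*|)$, the bound $|e|\le\beta\rho$ holds at all times with probability at least $3/4$. Decompose $m=y+r$ by Lemma 5, with $\epsilon\le1$ to be chosen. Take

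$$\alpha^2=\kappa/2,\qquad\xi=\eta y,\qquad\psi=\eta^2y.$$

Then $\psi(0)=0$, and $\psi$ is inward on the event just described. Expanding the derivatives and using (7),

$$\mathcal E(y,\psi)=\mathcal E(\xi,\xi)-\alpha^2\int|\xi|^2\ge\tfrac\kappa2\|\xi\|_1^2.$$

We also have $|\psi|=\eta|\xi|$, $|\dot\psi|\le\eta(|\dot\xi|+|\xi|)$, and

$$\eta|r|\le Ce^{-\alpha|\tau-\tau_*|/2}+\epsilon^2|\xi|.$$

Inequalities (8) and (14), with Cauchy–Schwarz, give $\mathcal E(r,\psi)\ge-C\|\xi\|_1-C\epsilon^2\|\xi\|_1^2$. Furthermore, $\mathcal E(\psi,\psi)\le C\|\xi\|_1^2$. For a sufficiently small constant $\epsilon$, (13) now implies

$$\tfrac\kappa4\|\xi\|_1^2-C\|\xi\|_1\le C\theta\|\xi\|_1^2+3/\theta.$$

A small constant $\theta$ gives $\|\xi\|_1\le C$. Hence $|m(\tau_*)|\le\lambda+2|\xi(\tau_*)|\le C$. ∎

The next lemma is the main estimate.

**Lemma 7:** In both cases, $|m(\tau)-m(\tau')|\le C|\tau-\tau'|^{1/2}$.

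*Proof:* Let $p=|\mathcal H|$. There are finitely many subsets of $\mathcal H$ and finitely many sign patterns. We can thus fix $\gamma\ge1$ with two properties.

- If $F=\bigcap_{h\in\mathcal H'}h^\perp$, then $|z-P_Fz|\le\gamma\max_{h\in\mathcal H'}|h^Tz|$ for every $z$.
- For every $z$ there is a vector $\nu$ with $|\nu|\le\gamma$ such that $h^T\nu$ and $h^Tz$ have the same sign, zero included, for every $h$. Moreover, $|h^T\nu|\ge1$ whenever it is nonzero.

Set $\Gamma=10^6\gamma^2$ and $W=\Gamma^{2p+2}$. Let $\Lambda$ be the best Hölder constant of $m$. Because $m$ is Lipschitz, it is attained at a pair of times $\tau_*$ and $\tau_*+\ell^2$. We may assume that $\Lambda$ exceeds a large constant.

*Step 1: Localization.* Let $I=[\tau_*-W\ell^2,\tau_*+W\ell^2]\cap[0,\bar\tau]$, with left endpoint $\tau_-$. In the coercive case Lemma 6 gives $\Lambda\ell\le C$, so we may assume $2W\ell^2\le1$.

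By Lemma 2 and Markov's inequality, we can choose a value of $Z(\tau_-)$ for which

$$\mathbb E\Big[\sup_I|e-e(\tau_-)|\ \Big|\ Z(\tau_-)\Big]\le C\sqrt W\ell$$

and, in the coercive case, $|e(\tau_-)|\le C$. Condition on this value, and let $\tilde m$ be the conditional mean. In the coercive case, $\sup_I|\tilde m|\le C$.

Rescale time by $u=(\tau-\tau_*)/\ell^2$, and put $f=\tilde m/(\Lambda\ell)$ and $\hat Z=Z/(\Lambda\ell)$. For large $\Lambda$, throughout the rescaled interval,

$$|f(u)-f(0)|\le\sqrt{|u|}+\tfrac18,\qquad|f(1)-f(0)|\ge\tfrac78.\tag{15}$$

In addition, $\sup|\hat Z-f|\le\beta/8$ with conditional probability at least $3/4$.

*Step 2: Near and far hyperplanes.* For some $D\in\{1,\Gamma,\dots,\Gamma^p\}$, none of the $p$ numbers $|h^Tf(0)|$ lies in $(D,\Gamma D]$. Call $h$ *near* if its number is at most $D$, and *far* otherwise.

Let $F$ be the intersection of the near hyperplanes and put $z_0=P_Ff(0)$. Then $|f(0)-z_0|\le\gamma D$. Let $\nu$ be the vector associated with $z_0$ above. For near $h$, we have $h^Tz_0=h^T\nu=0$. For far $h$, the number $h^T\nu$ has the sign of $h^Tf(0)$ and magnitude at least 1.

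*Step 3: The test path.* Put $a=(\gamma+2)D$. Apply Lemma 5 to write $f-z_0=y+r$, centered at $u=0$, with

$$\rho_0=\tfrac18,\qquad\lambda=\epsilon^2=\frac1{100a}.$$

At $u=0$ and $u=1$ we have $|y|\le a$ and $|r|\le0.15$. By (15), $|y(1)-y(0)|\ge1/2$. Together with (14) for $\alpha=0$, this gives

$$\mathcal D(y,y)\ge\tfrac14,\qquad\mathcal D(f,y)\ge\mathcal D(y,y)-\tfrac1{50}.$$

Since $|f-z_0|\le a+\sqrt{|u|}$, the path $y$ vanishes for $|u|\ge(200a)^2$. With $b=201a$, it is therefore supported in $|u|\le b^2$ and satisfies $|y|\le b$.

To handle the far hyperplanes, put

$$R=400\gamma b,\qquad y_1(u)=2b\,\nu\,(1-|u|/R^2)_+,\qquad\psi=y+y_1.$$

Here $R^2<W$. Inequality (15) gives $|\mathcal D(f,y_1)|\le4b\gamma(R+1)/R^2\le1/50$. Also $\mathcal D(y_1,y_1)\le8b^2\gamma^2/R^2\le1/4$. Hence

$$\mathcal D(f,\psi)\ge\tfrac12\mathcal D(y,y),\qquad\mathcal D(\psi,\psi)\le4\mathcal D(y,y).\tag{16}$$

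*Step 4: The test path is inward.* Suppose that $\sup|\hat Z-f|\le\beta/8$. For near $h$, we have $h^T\psi=h^Ty$ and $h^Tf=h^Ty+h^Tr$. The inward condition follows from property 2 of Lemma 5.

For far $h$, we have $|h^Ty_1|\ge b\ge|y|$ on the support of $y$. Thus $h^T\psi$ is zero or has the sign of $h^Tf(0)$. On $|u|\le R^2$, both $h^Tf$ and $h^T\hat Z$ have this sign, with magnitude at least

$$\Gamma D-R-1>3\gamma b\ge|\psi|.$$

The inward condition therefore holds for far $h$ as well.

It remains to check that $\psi$ vanishes at the left endpoint. If $\tau_->0$, this follows from $R^2<W$. If $\tau_-=0$, then $f=0$ there. When some $h$ is far, the preceding bound places this endpoint outside $|u|\le R^2$. When none is far, $z_0=\nu=0$, and $y$ vanishes there by property 1.

*Step 5: Conclusion.* Return to the original units by setting $\Psi=\Lambda\ell\psi$, extended by zero outside $I$. Put $G^2=\Lambda^2\mathcal D(y,y)\ge\Lambda^2/4$. By (16),

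$$\mathcal D(\tilde m,\Psi)\ge G^2/2,\qquad\mathcal D(\Psi,\Psi)\le4G^2.$$

Apply the conditional form of (13), using (9) in the coercive case. We obtain

$$G^2/2-CG\le C\theta G^2+3/\theta.$$

A small constant $\theta$ gives $G\le C$, and hence $\Lambda\le C$. ∎

We can now complete the proof of Theorem 1. Fix $n$, and write $Y=Z(\tau_n)$ and $\|z\|_*^2=z^T(\Sigma^n)^{-1}z$. Lemmas 2 and 7 give

$$\mathbb E\sup_{|\tau-\tau_n|\le\ell^2}|Z(\tau)-Y|\le C\ell\qquad\text{for all }\ell>0.\tag{17}$$

Let $d_h^2=\mathbb E(h^TY)^2$ and $\sigma_h^2=\operatorname{Var}(h^TY)$. A log-concave density with variance $\sigma_h^2$ is bounded by $1/\sigma_h$. Combining this fact with Chebyshev's inequality, for $\delta\le1/4$,

$$\mathrm P(|h^TY|\le\delta d_h)\le\min\{2\delta d_h/\sigma_h,\ C\sigma_h^2/d_h^2\}\le C\delta^{2/3}.$$

There is thus a constant $\delta>0$ such that, with probability at least $1/2$,

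$$\|Y-\mathbb EY\|_*\le1/\delta,\qquad\delta d_h\le|h^TY|\le d_h/\delta\quad\text{for all }h\in\mathcal H.\tag{18}$$

Restricting to one sign pattern of the numbers $h^TY$ gives an event $\mathcal A$ of probability at least $q=2^{-p-1}$. Let $z_0$ be a value of $Y$ on $\mathcal A$.

The closed cone defined by this sign pattern is pointed because $\mathcal H$ spans. Hence $z_0$ is a sum of at most $J$ nonzero vectors on its extreme rays. Let $v$ be one of them. It spans a flat. Whenever $h^Tv\ne0$, the numbers $h^Tv$ and $h^TY$ therefore have the same sign on $\mathcal A$, and

$$|h^TY|\ge\delta^2|h^Tz_0|\ge\delta^2|h^Tv|\ge\delta^2\omega|v|.\tag{19}$$

At least one such $h$ exists. In the coercive case, Lemmas 2 and 6 give $d_h\le C$, so $|v|\le C$.

For a small constant $\vartheta>0$, put

$$\ell=\vartheta|v|,\qquad\psi(\tau)=\vartheta v\,\big(1-|\tau-\tau_n|/\ell^2\big)_+.$$

By (17), outside an event of probability $q/4$, we have $|Z-Y|\le C\ell$ for $|\tau-\tau_n|\le\ell^2$. Choose $\vartheta$ so that $(C+1)\vartheta<\delta^2\omega$ and, in the coercive case, $2\ell^2\le1$. By (19), $\psi$ is inward on the remaining part of $\mathcal A$. The same bound shows that this time interval excludes 0, where $Z$ vanishes. Thus $\psi(0)=0$.

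We have $\mathcal D(\psi,\psi)\le2$, and Lemma 7 gives $|\mathcal D(m,\psi)|\le C$. Using (9) and Lemma 6 in the coercive case, both $\mathcal E(\psi,\psi)$ and $|\mathcal E(m,\psi)|$ are at most $C$. By Lemma 2, removing another event of probability $q/4$ leaves a set $\mathcal G\subset\mathcal A$ of probability at least $q/2$ on which $\psi$ is inward and $\mathcal E(\bar z,\psi)\ge-C$. Inequality (12) gives

$$\mathrm P(\mathcal G-\theta\psi)\ge c\qquad(0\le\theta\le1).$$

Take an integer $k>1/c$. Two of the sets with $\theta=0,1/k,\dots,1$ must intersect. On each of them, the value at time $\tau_n$ is within $1/\delta$ of $\mathbb EY-\theta\vartheta v$ in the norm $\|\cdot\|_*$. Consequently $\vartheta\|v\|_*/k\le2/\delta$.

Summing over the extreme rays gives $\|z_0\|_*\le C$. By (18), $\|m(\tau_n)\|_*\le C$, which proves (6). ∎

## IV. Limits of the Guarantee

The following examples use noiseless one-bit sensors, with $J=2$, $Q=I$ and $s(0)=0$. The failures occur on average over the data. Let

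$$\mathcal R=\frac{\mathbb E\operatorname{tr}M^t}{\mathbb E\operatorname{tr}\Sigma^t}$$

be the ratio of the MAP filtering MSE to the minimum MSE.

**Theorem 4:** There is an absolute constant $c>0$ such that:

1. For $A=0$ and all large $K$, there is a model with $K$ sensing directions and horizon 1 for which $\mathcal R\ge cK^{1/3}$.
2. There is a model with one sensor and drift eigenvalues $-1$ and $0$ for which $\mathcal R\ge c\bar\tau$ whenever $T_s\le1$ and $\bar\tau\ge2$.

The two parts are proved in the following subsections.

### A. Many Sensing Directions

Let sensor $k$ report the sign of $h_k^Ts^n$, where $h_k=(\cos(\pi k/K),\sin(\pi k/K))^T$. Take $T_s=1/K$ and $t=K$. The zero trajectory maximizes the prior and satisfies every closed sign constraint. Hence $s_{\rm MAP}=0$, and its MSE is 2.

The data determine the polar angle of each sample to within $\pi/K$. We recover the radius $r=|s^t|$ from the fluctuations of this angle. Let $n_0=\lceil\sqrt K\rceil$ and $d=K^{-1/4}\ln K$, and let $\Delta_n$ denote the last $n_0$ increments of the signal. Gaussian and chi-square tail bounds show that, outside an event of probability $O(K^{-2/5})$,

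$$K^{-1/5}\le r\le\ln K,\qquad\max_{t-n_0\le n\le t}|s^n-s^t|\le d,\qquad\Big\|\frac1{n_0T_s}\sum\Delta_n\Delta_n^T-I\Big\|\le d.$$

Assume that these bounds hold, and let $v$ be a unit vector in the direction of increasing angle at $s^t$. Each angle increment equals $v^T\Delta_n/r+O(d|\Delta_n|/r^2)$. It is $o(1)$, so the data determine it with error $O(1/K)$. The root mean square of the measured increments, divided by $\sqrt{T_s}$, is therefore

$$r^{-1}\big(1+O(d+d/r+rK^{-1/2})\big).$$

Its reciprocal estimates $r$ with error $O(d\ln K)$. Clip this estimate at $\ln K$ and combine it with the last measured angle. The resulting MSE is

$$O\big(d^2\ln^2K+K^{-2/5}\ln^2K\big)=O(K^{-1/3}).$$

This proves part 1. ∎

### B. An Unobserved Integrator

Consider

$$ds_1=-s_1\,d\tau+dB_1,\qquad ds_2=s_1\,d\tau+dB_2,$$

with observations $x^n=\mathbb I\{s_1^n\ge1\}$. Given the samples of $s_1$, those of $s_2$ are Gaussian with a fixed covariance. The conditional mean of $s_2^t$ is

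$$\tanh(T_s/2)\sum_{n=1}^t(s_1^{n-1}+s_1^n).\tag{20}$$

The first component of the MAP trajectory thus minimizes $\sum_n(s_1^n-e^{-T_s}s_1^{n-1})^2$ subject to the observed constraints. The MAP estimate of $s_2^t$ is (20) evaluated at this minimizer.

Taking positive parts preserves the constraints and does not increase the objective. By uniqueness, $s^n_{{\rm MAP},1}\ge0$, and hence $s^n_{{\rm MAP},1}\ge x^n$. Therefore

$$\mathbb E\,s^t_{{\rm MAP},2}\ge\tanh(T_s/2)\sum_n\mathrm P(s_1^n\ge1)\ge c\bar\tau.$$

Since $\mathbb Es_2^t=0$, the MAP estimate has MSE at least $c^2\bar\tau^2$. The constant estimate zero has MSE at most $2\bar\tau+1/2$. This proves part 2. ∎

## V. Conclusion

This paper gave conditions under which the MAP benchmark is within a constant factor of optimal. For nondegenerate linear diffusions with known initial state, observed through log-concave likelihoods along fixed directions, the factor stays bounded as the sampling time vanishes. It also stays bounded as the horizon grows under (A3)(a) or (A3)(b). Convex programming then provides both an estimate and error bars of the optimal order.

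By the triangle inequality, a distributed estimate within root mean square distance $\varepsilon$ of this MAP estimate has root MSE at most $\sqrt{C_*}$ times the optimum plus $\varepsilon$. We have not analyzed the convergence of D-MAP itself. For vector signals our constant is not sharp, and degenerate or non-Gaussian driving noise is outside the scope of the results.

## Appendix A: Proof of Theorem 3

Apply Lemma 1 with $S=0$. The law of $Z$ is that of a centered Gaussian autoregression, weighted at each sample by a function bounded by 1 and nonincreasing in $|z|$ on each half-line.

Let $\mathcal U$ be the class of bounded nonnegative functions $g$ for which $g(z)/|z|$ is nonincreasing in $|z|$ on each open half-line. It contains the nonnegative constants and the centered Gaussian densities. It is preserved by rescaling the argument and by multiplication by the weights.

It is also preserved by convolution with a centered Gaussian density $\varphi$. We use the classical single-crossing argument [19]. Suppose that $g$ is not zero almost everywhere. Fix $0<z_1<z_2$ and put $k=(g*\varphi)(z_1)/z_1>0$. The function $g(u)-ku$ is nonnegative to the left of some $u_0\ge0$ and nonpositive to its right. The ratio $R(u)=\varphi(z_2-u)/\varphi(z_1-u)$ is increasing. Since convolution with $\varphi$ preserves linear functions,

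$$
\begin{aligned}
(g*\varphi)(z_2)-kz_2&=\int\big(g(u)-ku\big)R(u)\varphi(z_1-u)\,du\\
&\le R(u_0)\big((g*\varphi)(z_1)-kz_1\big)=0.
\end{aligned}
$$

The negative half-line is symmetric.

By induction, all forward and backward messages of the chain belong to $\mathcal U$. The density of $Z(\tau_n)$ is their product, and the backward message is constant when $n=t$. The density therefore equals $|z|^{\alpha-1}$ times a function nonincreasing in $|z|$ on each half-line, with $\alpha=2$ for filtering and $\alpha=3$ for smoothing.

Decomposing that function into level sets gives the Olshen–Savage representation [12]: $Z(\tau_n)$ has the law of $U^{1/\alpha}Y$, with $U$ uniform on $[0,1]$ and independent of $Y$. Thus

$$\big(\mathbb EZ(\tau_n)\big)^2\le\frac{\alpha^2}{(\alpha+1)^2}\,\mathbb EY^2=\frac{\alpha(\alpha+2)}{(\alpha+1)^2}\,M^n.$$

Subtracting from $M^n$ gives $M^n\le(\alpha+1)^2\Sigma^n$.

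For sharpness, take standard Brownian motion with $s(0)=0$ and $T_s=1/t$. Suppose that the data report $s^i\ge0$ for all $i$, and also $s^n\le\delta$ at one index $n$. Then $s_{\rm MAP}=0$.

As $t\to\infty$, the walk conditioned to stay positive converges to the Brownian meander [20]. Its density at time 1 is $ze^{-z^2/2}$ for $z>0$. At time $1/2$, it is proportional to $ze^{-z^2}\int_0^ze^{-u^2}du$. Restrict these densities to $[0,\delta]$, rescale by $\delta$, and let $\delta\to0$. The limits are the laws of $U^{1/2}$ for $n=t$ and $U^{1/3}$ for $n=t/2$. Their ratios of second moment to variance are 9 and 16. ∎

## Appendix B: Coercivity of the Energy

In case (a), choose $G$ such that $A-GS^{1/2}$ is Hurwitz, and write

$$\dot z=(A-GS^{1/2})z+GS^{1/2}z+(\dot z-Az).$$

For $z(0)=0$, variation of constants and Young's convolution inequality give

$$\|z\|_1^2\le C_1\int\big(|\dot z-Az|^2+z^TSz\big),$$

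where $C_1$ does not depend on $\bar\tau$. The integral of $z^TSz$ differs from its sampled version by at most

$$T_s\int|(z^TSz)'|\le T_s\|S\|\,\|z\|_1^2.$$

Hence (7) holds with $\kappa=\min\{1,1/(2C_1)\}$ whenever $T_s\le T_0:=\min\{1,1/(2C_1\|S\|)\}$. No restriction on $T_s$ is needed when $S=0$.

In case (c), use the same argument with $G=0$ and $S=0$. The kernel $e^{A\tau}$ is integrable on $[0,\tau_{\max}]$, so $C_1$ depends only on $A$ and $\tau_{\max}$. ∎
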